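# A Short Proof of the Abstraction Selection Guarantee in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that estimates a model from limited data must decide how finely to distinguish states. Jiang, Kulesza and Singh (2015) showed that a hypothesis test can choose between a coarse and a fine state abstraction with a loss bound close to that of the better one. Their proof relates the true model, two abstract models and two empirical models through long chains of inequalities. We give a shorter proof in which the analysis of the test reduces to a few lines about one contraction, and the approximation errors of the two abstractions are never compared. For the same algorithm and assumptions, we obtain the full theorem with three of its four coefficients improved by at least a factor of the planning horizon.

## 1. Introduction

This paper revisits a basic question in reinforcement learning (RL) with limited data: at what resolution should the agent model its environment? A coarse state abstraction pools many samples but may merge states that behave differently. A fine one is more faithful but harder to estimate. The error from merging states is unknown, so the choice must itself be made from data.

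Jiang, Kulesza and Singh (2015), henceforth JKS, gave a finite-sample answer for nested abstractions. Their algorithm solves the coarse empirical model and keeps the solution unless its Bellman residual in the fine empirical model is large. The algorithm is simple, but its analysis is less so. It treats the test statistic as an estimate of the *difference* between two approximation errors. This requires a geometric lemma saying that the true and abstract models are roughly collinear, and a separate derivation for each outcome of the test.

We show that this difference need not be estimated. To compete with an abstraction, it suffices to stay close to the optimal Q-function *of that abstraction's own model*. Both abstract Q-functions nearly solve the fine empirical Bellman equation, and this is exactly the equation that the test examines. The theorem then follows from the triangle inequality. Beyond textbook facts about Bellman equations, we use only Hoeffding's inequality.

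Section 2 gives the setting and the statement to be proved. Section 3 reduces the loss to a distance between Q-functions. Section 4 bounds this distance, first for two abstractions and then for a sequence. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. MDPs and Contractions

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite Markov decision process (MDP) with $\gamma\in[0,1)$. Rewards lie in $[0,R_{\max}]$ and have mean $R(s,a)$. We write $V_{\max}=R_{\max}/(1-\gamma)$, and $\|\cdot\|$ is always the sup norm.

For $Q\in\mathbb R^{S\times A}$ let $V_Q(s)=\max_aQ(s,a)$, so that $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$. A policy $\pi$ is *greedy* for $Q$ if $Q(s,\pi(s))=V_Q(s)$ for all $s$. The Bellman operator
$$(BQ)(s,a)=R(s,a)+\gamma\langle P(s,a,\cdot),V_Q\rangle$$
is a $\gamma$-contraction with fixed point $Q^*_M$. The *loss* of a policy $\pi$ is $\|V^*_M-V^\pi_M\|$.

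For any $\gamma$-contraction $F$, the triangle inequality on the four points $X,FX,FQ,Q$ gives
$$(1-\gamma)\|X-Q\|\le\|FX-X\|+\|FQ-Q\|,\tag{1}$$
$$\|FX-X\|\le\|FQ-Q\|+(1+\gamma)\|X-Q\|.\tag{2}$$

### 2.2. Abstractions and Their Models

An abstraction is a map $h$ on $S$, and its *cells* are the sets $h^{-1}(x)$. We say that $g$ *refines* $h$ if every cell of $g$ lies in a cell of $h$. Functions and policies on $h(S)$ are *lifted* to $S$ by composition with $h$.

**Data.** The dataset $D$ consists of independent tuples $(s,a,r,s')$. The pair $(s,a)$ is drawn from a fully supported distribution $p$, and $(r,s')$ is then drawn from $M$. Let $D_{x,a}$ contain the tuples with $h(s)=x$ and action $a$, and let $n^h(D)=\min_{x,a}|D_{x,a}|$.

**Models.** For $y\in h(S)$, write $P(s,a,y)=\sum_{s'\in h^{-1}(y)}P(s,a,s')$. The abstract model $M^h$ has rewards $R^h(x,a)$ and transitions $P^h(x,a,y)$, defined as the $p(\cdot,a)$-weighted averages of $R(s,a)$ and $P(s,a,y)$ over $s\in h^{-1}(x)$. The empirical model $M^h_D$ uses the mean rewards and transition frequencies in $D_{x,a}$ instead.

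Let $Q_h$ and $\hat Q_h$ be the lifted optimal Q-functions of $M^h$ and $M^h_D$. Then $Q_h$ is deterministic with values in $[0,V_{\max}]$. By the Bellman equation of $M^h_D$, the function $\hat Q_h$ is the fixed point of the following $\gamma$-contraction on $\mathbb R^{S\times A}$:
$$(B^h_DQ)(s,a)=\frac1{|D_{h(s),a}|}\sum_{(r,s')\in D_{h(s),a}}\big(r+\gamma V_Q(s')\big).$$

**Errors.** Following JKS, let
$$\epsilon^h_R=\max_{s,a}|R(s,a)-R^h(h(s),a)|,\qquad \epsilon^h_T=\max_{s,a}\sum_{y\in h(S)}|P(s,a,y)-P^h(h(s),a,y)|,$$
$$\mathrm{Appr}(h)=\epsilon^h_R+\frac{\gamma V_{\max}}2\,\epsilon^h_T,\qquad \mathrm{Estm}(h,D,\delta)=V_{\max}\sqrt{\frac1{2n^h(D)}\log\frac{2|h(S)||A|}\delta}.$$
If some $D_{x,a}$ is empty, then $\mathrm{Estm}(h,D,\delta)=\infty$, and we define $M^h_D$ and $B^h_D$ there using an arbitrary dummy transition.

### 2.3. Problem Statement

Let $\mathrm{Loss}(h,D)$ be the loss of the lifted optimal policy of $M^h_D$. This policy is greedy for $\hat Q_h$. Suppose that $h_f$ refines $h_c$, and let $\hat h$ be the output of Algorithm 1 below. Theorem 2 of JKS states that, with probability at least $1-\delta$,
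$$\mathrm{Loss}(\hat h,D)\le\frac2{(1-\gamma)^2}\min\Big\{a_f+\frac{3-\gamma}{1-\gamma}e_f,\ \ \frac{3-\gamma}{1-\gamma}a_c+\frac{1+\gamma}{1-\gamma}e_c\Big\},\tag{3}$$
where $a_i=\mathrm{Appr}(h_i)$ and $e_i=\mathrm{Estm}(h_i,D,\delta/3)$ for $i\in\{c,f\}$. Our goal is to prove (3). We also abbreviate $Q_{h_i}$, $\hat Q_{h_i}$ and $B^{h_i}_D$ to $Q_i$, $\hat Q_i$ and $B^i_D$.

## 3. Bounding the Loss through a Single Abstraction

We first show that closeness to $Q_h$ is enough to bound the loss.

**Lemma 1.** *Let $h$ be any abstraction and let $Y\in\mathbb R^{S\times A}$. If $\pi$ is greedy for $Y$, then*
$$\|V^*_M-V^\pi_M\|\le\frac2{1-\gamma}\big(\mathrm{Appr}(h)+\|Y-Q_h\|\big).$$

The proof is in Appendix A. The function $Y$ need not have been computed under $h$. We may therefore apply the lemma to the algorithm's output with both $h=h_f$ and $h=h_c$, whichever was selected.

## 4. The Algorithm and Its Analysis

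The algorithm is that of JKS.

> **Algorithm 1** ComparePair$(D,\{h_c,h_f\},\delta)$
>
> **if** $\|B^f_D\hat Q_c-\hat Q_c\|\ge2e_f$ **then output** $h_f$, **else output** $h_c$

### 4.1. Intuition of the Proof

Measure residuals with the operator $B^f_D$. The selected Q-function always has residual at most $2e_f$, because it either passed the test or is the fixed point. The function $Q_f$ has residual at most $e_f$ by concentration. Two near-fixed points of a contraction are close, so the output is close to $Q_f$.

The output is also close to $Q_c$. The algorithm starts at $\hat Q_c$, which is near $Q_c$ and hence has a small residual. It moves only if the noise level $e_f$ is smaller still, and in that case $\hat Q_f$ is near $Q_c$ too.

### 4.2. Theoretical Analysis

**Theorem 1.** *Let $h_f$ refine $h_c$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\hat h$ of Algorithm 1 satisfies*
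$$\mathrm{Loss}(\hat h,D)\le\frac2{(1-\gamma)^2}\min\Big\{(1-\gamma)a_f+3e_f,\ \ (3-\gamma)a_c+\frac{1+\gamma}{1-\gamma}e_c\Big\}.\tag{4}$$

The coefficients of $a_f$, $e_f$ and $a_c$ are at most $1-\gamma$ times those in (3), and the coefficient of $e_c$ is the same. Thus Theorem 1 implies (3).

We need two more lemmas. The first is an application of Hoeffding's inequality, proved in Appendix A. The second is the whole analysis of the test.

**Lemma 2.** *Let $g$ refine $h$. With probability at least $1-\delta$,*
$$\|B^g_DQ_h-Q_h\|\le\mathrm{Appr}(h)+\mathrm{Estm}(g,D,\delta).$$
*If $g=h$, the term $\mathrm{Appr}(h)$ can be omitted.*

**Lemma 3.** *Let $F$ be a $\gamma$-contraction on $\mathbb R^{S\times A}$, let $X\in\mathbb R^{S\times A}$, and let $e\in[0,\infty]$. Let $Y$ be the fixed point of $F$ if $\|FX-X\|\ge2e$, and let $Y=X$ otherwise. For every $Q$ and every $b\ge0$:*

*(a) if $\|FQ-Q\|\le e$, then $(1-\gamma)\|Y-Q\|\le3e$;*

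*(b) if $\|FQ-Q\|\le b+e$, then $(1-\gamma)\|Y-Q\|\le2b+(1+\gamma)\|X-Q\|$.*

*Proof.* We always have $\|FY-Y\|\le2e$, so (1) gives (a).

Part (b) is trivial if $Y=X$. Otherwise $FY=Y$, $e$ is finite, and (2) gives
$$2e\le\|FX-X\|\le b+e+(1+\gamma)\|X-Q\|.$$
Hence $e\le b+(1+\gamma)\|X-Q\|$. Substitute this into $(1-\gamma)\|Y-Q\|\le b+e$, which holds by (1). □

*Proof of Theorem 1.* Apply Lemma 2 three times at level $\delta/3$. With probability at least $1-\delta$,
$$\|B^f_DQ_f-Q_f\|\le e_f,\qquad\|B^f_DQ_c-Q_c\|\le a_c+e_f,\qquad\|B^c_DQ_c-Q_c\|\le e_c.$$
The third bound and (1) give $\|\hat Q_c-Q_c\|\le e_c/(1-\gamma)$.

Now take $F=B^f_D$, $X=\hat Q_c$ and $e=e_f$ in Lemma 3, so that $Y=\hat Q_{\hat h}$. Part (a) with $Q=Q_f$, and part (b) with $Q=Q_c$ and $b=a_c$, give
$$(1-\gamma)\|Y-Q_f\|\le3e_f,\qquad(1-\gamma)\|Y-Q_c\|\le2a_c+\frac{1+\gamma}{1-\gamma}e_c.$$
Lemma 1 turns these into the two terms of (4). □

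### 4.3. Extension to Longer Sequences of Candidates

Suppose that $h_k$ refines $h_{k-1}$ for $k=2,\dots,m$. Algorithm 2 of JKS starts with $\hat h=h_1$. In rounds $k=2,\dots,m$, it replaces $\hat h$ by ComparePair$(D,\{\hat h,h_k\},2\delta/m^2)$.

JKS observe that (3) cannot be iterated directly, since it bounds a loss by quantities of a different kind. Lemma 3(b) has a distance to $Q$ on both sides, so it can be iterated as it stands.

**Theorem 2.** *Let $\kappa=(1+\gamma)/(1-\gamma)$ and $\delta'=2\delta/(3m^2)$. With probability at least $1-\delta$, the final $\hat h$ satisfies*
$$\mathrm{Loss}(\hat h,D)\le\frac2{(1-\gamma)^2}\min_{1\le j\le m}\kappa^{m-j}\Big(\big(2(m-j)+1\big)\mathrm{Appr}(h_j)+3\,\mathrm{Estm}(h_j,D,\delta')\Big).$$

For constant $m$, this is Theorem 3 of JKS with an explicit polynomial factor. The proof is in Appendix B.

## 5. Related Work

### 5.1. The Original Proof

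The algorithms, the error measures and the bound (3) are due to JKS, and theirs is the only earlier proof of (3) that we know. We keep their three concentration events. Our bound on $\Delta_h$ in Appendix A is the calculation behind their Lemma 3, and (1) is a symmetric form of their Lemma 1. All of these are proved here.

The difference lies in how the ingredients are combined, as Table 1 summarizes. JKS analyze the test against the true MDP, repeatedly exchanging one operator or Q-function for another. We analyze it against $Q_f$ and $Q_c$, and return to the true MDP only in the last step.

*Table 1. Comparison of the two proofs.*

| | JKS | This paper |
|---|---|---|
| Operators used to analyze the test | One true, two abstract, two empirical | Two empirical |
| Collinearity lemma (their Lemma 4) | Key ingredient | Not used |
| Bounds in terms of $h_f$ and $h_c$ | Their Theorem 1 twice, and chains of five and eight steps | Lemma 3(a) and (b), each followed by Lemma 1 |
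| More than two candidates | Both chains are adapted (proof sketch) | Lemma 3(b) is iterated |

### 5.2. Loss Bounds for Greedy Policies

Lemma 1 combines two classical arguments. Williams & Baird (1994) bound the loss of a greedy policy by a Bellman residual, and Singh & Yee (1994) bound it by the distance to the optimal value function. As we recall, the case $Y=Q_h$, with its single factor of $1/(1-\gamma)$, appears in the lecture notes of Jiang (2018). Inequality (1) is the basis of Palais's (2007) proof of the contraction principle.

### 5.3. Selection by Testing

Lemma 3 follows the pattern of Lepski's (1991) method, in which a rejection certifies that the noise level is small compared with the error of the rejected candidate. Su et al. (2020) apply that method to off-policy evaluation. Xie & Jiang (2021) use two-sided comparisons, like (1) and (2), between an empirical aggregated residual and the distance to $Q^*_M$.

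Hallak et al. (2013) test nested abstractions and obtain asymptotic guarantees. Lee et al. (2022) prove oracle inequalities for nested function classes using a squared-loss test. These results concern other algorithms and error measures, and do not give (3).

## 6. Conclusion

The guarantee of JKS follows from a property of one thresholded fixed-point step, once the output is compared with each abstraction's own Q-function. This removes the need to relate the two approximation errors, sharpens the bound, and handles longer sequences by iteration. Lemma 3 uses nothing about abstractions, so it may also apply to other families of empirical contractions.

## References

Hallak, A., Di-Castro, D., and Mannor, S. Model selection in Markovian processes. In *KDD*, 2013.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

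Jiang, N. Notes on state abstractions. Lecture notes, University of Illinois at Urbana-Champaign, 2018.

Jiang, N., Kulesza, A., and Singh, S. Abstraction selection in model-based reinforcement learning. In *ICML*, PMLR 37:179–188, 2015.

Lee, J. N., Tucker, G., Nachum, O., Dai, B., and Brunskill, E. Oracle inequalities for model selection in offline reinforcement learning. In *NeurIPS*, 2022.

Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1991.

Palais, R. S. A simple proof of the Banach contraction principle. *Journal of Fixed Point Theory and Applications*, 2:221–223, 2007.

Singh, S. and Yee, R. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. In *ICML*, 2020.

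Williams, R. J. and Baird, L. C. Tight performance bounds on greedy policies based on imperfect value functions. In *Tenth Yale Workshop on Adaptive and Learning Systems*, 1994.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. In *ICML*, 2021.

## A. Proofs of Lemmas 1 and 2

Both proofs use $V=V_{Q_h}$ and the residual $\Delta_h=BQ_h-Q_h$. For $x=h(s)$, the Bellman equation of $M^h$ gives
$$\Delta_h(s,a)=R(s,a)-R^h(x,a)+\gamma\sum_{y\in h(S)}\big(P(s,a,y)-P^h(x,a,y)\big)V^*_{M^h}(y).$$
By the definition of $R^h$ and $P^h$, the $p(\cdot,a)$-weighted average of $\Delta_h(\cdot,a)$ over each cell of $h$ is zero. The differences of probabilities sum to zero over $y$, so we may subtract $V_{\max}/2$ from $V^*_{M^h}(y)\in[0,V_{\max}]$. This shows that $\|\Delta_h\|\le\mathrm{Appr}(h)$.

*Proof of Lemma 1.* The operator $(TU)(s)=R(s,\pi(s))+\gamma\langle P(s,\pi(s),\cdot),U\rangle$ is a $\gamma$-contraction with fixed point $V^\pi_M$. Since $\pi$ is greedy for $Y$,
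$$(TV-V)(s)=\Delta_h(s,\pi(s))+(Q_h-Y)(s,\pi(s))+(V_Y-V)(s).$$
Applying (1) to $T$, and then to $B$, gives
$$(1-\gamma)\|V^\pi_M-V\|\le\|TV-V\|\le\mathrm{Appr}(h)+2\|Y-Q_h\|,$$
$$(1-\gamma)\|V^*_M-V\|\le(1-\gamma)\|Q^*_M-Q_h\|\le\mathrm{Appr}(h).$$
Adding the two lines proves the lemma. □

*Proof of Lemma 2.* Condition on the pair $(g(s),a)$ of every tuple. This fixes all counts and leaves the tuples independent. We may assume $n^g(D)>0$, since otherwise the bound is infinite.

Fix $x\in g(S)$ and $a\in A$. Since $g$ refines $h$, the function $Q_h(\cdot,a)$ is constant on $g^{-1}(x)$. On this cell, $(B^g_DQ_h-Q_h)(\cdot,a)$ is therefore the average over $D_{x,a}$ of the variables
$$r+\gamma V(s')-Q_h(s,a).$$
These are independent and lie in an interval of length $V_{\max}$. Their common mean is the $p(\cdot,a)$-weighted average of $\Delta_h(\cdot,a)$ over $g^{-1}(x)$. This mean is at most $\mathrm{Appr}(h)$ in absolute value, and is zero if $g=h$.

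By Hoeffding's (1963) inequality, the average differs from its mean by more than $t=\mathrm{Estm}(g,D,\delta)$ with probability at most
$$2\exp\big(-2n^g(D)\,t^2/V_{\max}^2\big)=\frac{\delta}{|g(S)||A|}.$$
Take a union bound over $(x,a)$ and remove the conditioning. □

## B. Proof of Theorem 2

Write $a_j=\mathrm{Appr}(h_j)$ and $e_j=\mathrm{Estm}(h_j,D,\delta')$. Apply Lemma 2 at level $\delta'$ to every pair $(g,h)=(h_k,h_j)$ with $k\ge j$. The total failure probability is at most $m^2\delta'\le\delta$.

Let $Y_1=\hat Q_{h_1}$, and let $Y_k$ be $\hat Q_{\hat h}$ after round $k$. That round is the step of Lemma 3 with $F=B^{h_k}_D$, $X=Y_{k-1}$ and $e=e_k$.

Fix $j$ and put $d_k=(1-\gamma)\|Y_k-Q_{h_j}\|$. Then $d_j\le3e_j$, by Lemma 3(a) if $j>1$ and by (1) if $j=1$. For $k>j$, Lemma 3(b) gives $d_k\le2a_j+\kappa d_{k-1}$. Since $\kappa\ge1$,
$$d_m\le\kappa^{m-j}\big(2(m-j)a_j+3e_j\big).$$
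Lemma 1 with $h=h_j$ and $Y=Y_m$ gives the stated bound. □
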